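# A Random-Walk Proof of GMA's Pareto Optimality among Local Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global myopic allocation (GMA) algorithm of Giuliari, Wyss, Legner, and Perrig reserves a resource for every path of a graph, using only the allocation matrices found on that path. Their main theorem says that GMA never over-allocates, and that it is Pareto optimal among local algorithms with this guarantee. We give a short, self-contained proof of both statements. The GMA allocation is a minimum of one term per hop. Each term is a pair allocation times a probability for a two-sided random walk, which rules out over-allocation. The ratio of two consecutive terms depends only on the edge between them, which yields optimality. As in the original proof, optimality uses the convention that no node allocates resources to U-turns on a bidirectional link. We show that this convention cannot be dropped.

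**Keywords:** resource allocation · local algorithms · Pareto optimality · random walks

## 1 Introduction

Suppose that each node of a network decides for itself how much traffic it will carry between any two of its neighbors. We would like to promise every path a fixed share of these resources, computed from the decisions of the nodes on that path alone. All promises must be honored at once, although the network may contain infinitely many paths. Giuliari, Wyss, Legner, and Perrig [1] posed this problem and solved it with the GMA algorithm. They also proved that no other solution is at least as generous on every path and more generous on one.

The algorithm is a one-line formula, but its analysis in [1] is considerably longer. No-over-allocation is proved by an induction on path length, which is run forwards, run backwards, and then combined. Optimality is proved by building a graph in which one interface pair is saturated. Checking saturation takes three cases, two summation lemmas, and four further lemmas on shortening and extending paths.

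We derive both results from two identities (§3). The first interprets the terms of the formula as probabilities, and the second compares neighboring terms. The resulting proofs (§4) need no induction on paths and no evaluation of sums of products, and they treat all positions on a path alike. They cover asymmetric matrices, zero entries, and paths with loops, and they use no result of [1].

**Scope.** The theorem we prove is that of [1], and the idea of the saturated graph is also theirs. Optimality is relative to local algorithms that never over-allocate. It relies on the absence of U-turn allocations, which [1] uses implicitly. In §5 we show that the statement is false without this convention.

## 2 Preliminaries: the path-allocation problem

We recall the model of [1].

**Allocation graphs.** Every node has finitely many *interfaces*, each either *local* or *non-local*. Local interfaces, written $\bot$, are where paths begin and end. Each non-local interface lies on exactly one *link*. A link joins two such interfaces by one directed edge in each direction, and every edge has a positive capacity.

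Every node carries a non-negative *allocation matrix* $M$, indexed by its interfaces. The *divergent* and the *convergent* of an interface are its row and column sums:

$$
\mathit{DIV}_i=\sum_j M_{i,j},\qquad \mathit{CON}_j=\sum_i M_{i,j}.
$$

At a non-local interface, the divergent is at most the capacity of the incoming edge, and the convergent is at most the capacity of the outgoing edge. There are *no U-turns*: $M_{t,t}=0$ for every non-local interface $t$.

A *pair* $p=(N,i,j)$ consists of a node $N$, an entry interface $i$, and an exit interface $j$. Its *pair allocation* $M(p)$ is the entry $M_{i,j}$ of the matrix of $N$.

**Paths.** A *path* is a list of pairs $\pi=[(N^1,i^1,j^1),\dots,(N^\ell,i^\ell,j^\ell)]$ such that

- $j^k$ is linked to $i^{k+1}$ for $k<\ell$,
- $i^1$ and $j^\ell$ are local, and
- all its pair allocations are positive.

Nodes and pairs may repeat. These are the *valid terminated* paths of [1]. A list containing a zero pair allocation cannot be given any resource, so we disregard such lists.

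For the $k$-th pair of a path, let $m_k$ be its pair allocation, $d_k$ the divergent of $i^k$, and $c_k$ the convergent of $j^k$. Then $0<m_k\le\min\{d_k,c_k\}$.

**The problem.** An algorithm $\mathcal A$ assigns a number $\mathcal A(\pi)\ge 0$ to every path of every allocation graph. A *crossing* of a pair $p$ is a tuple $(\rho,y)$, where $\rho$ is a path whose $y$-th pair is $p$. The *load* of $p$ is the sum of $\mathcal A(\rho)$ over all crossings $(\rho,y)$ of $p$, so a path that uses $p$ several times is charged each time. The load of an edge is the total load of the pairs that exit into it.

> **C1 (No-over-allocation).** In every allocation graph, the load of each pair is at most its pair allocation, and the load of each edge is at most its capacity.
>
> **C2 (Locality).** $\mathcal A(\pi)$ is determined by the sequence of allocation matrices along $\pi$, together with the interfaces that $\pi$ uses in them.
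>
> **Opt (Optimality).** Whenever an algorithm $\mathcal B$ satisfying C1 and C2 gives some path more than $\mathcal A$ does, it gives another path, possibly in another graph, less than $\mathcal A$ does.

**The algorithm.** GMA is defined as follows [1, Eq. (10)]:

$$
\mathcal G(\pi)=\min_{1\le x\le \ell} g_x(\pi),\qquad\text{where}\quad
g_x(\pi)=\prod_{k<x}\frac{m_k}{c_k}\cdot m_x\cdot\prod_{k>x}\frac{m_k}{d_k}.
\tag{1}
$$

We call $g_x(\pi)$ the *term* of $\pi$ at position $x$.

## 3 Introducing the two identities

### 3.1 Step 1: terms are probabilities

Fix a pair $p$ with $M(p)>0$. The *walk from $p$* starts with the list $[p]$ and grows it independently at both ends.

- *Forward half.* While the last pair has a non-local exit, follow the edge leaving that exit. It arrives at an interface $i$ of some node $N$. Append $(N,i,j)$, choosing $j$ with probability $M_{i,j}/\mathit{DIV}_i$.
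- *Backward half.* While the first pair has a non-local entry, trace back the edge arriving at that entry. It comes from an interface $j$ of some node $N$. Prepend $(N,i,j)$, choosing $i$ with probability $M_{i,j}/\mathit{CON}_j$.

A half is *stuck* if it meets a zero denominator, and it may also run forever. The walk *succeeds* if both halves stop at local interfaces. In that case its outcome is a crossing of $p$, namely the path it has built together with the position of the starting pair.

**Lemma 1.** *The walk from $p$ produces each crossing $(\rho,y)$ of $p$ with probability $g_y(\rho)/M(p)$. Consequently,*

$$
\sum_{\text{crossings }(\rho,y)\text{ of }p} g_y(\rho)\;=\;M(p)\cdot\Pr[\text{the walk from }p\text{ succeeds}].
\tag{2}
$$

**Proof.** The outcome is $(\rho,y)$ exactly when the walk chooses the $k$-th pair of $\rho$ for every $k\ne y$. These choices have probability $m_k/c_k$ for $k<y$ and $m_k/d_k$ for $k>y$. By (1), their product is $g_y(\rho)/m_y$, and $m_y=M(p)$. Distinct crossings are distinct outcomes, so summing gives (2). ∎

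### 3.2 Step 2: ratios belong to edges

**Lemma 2.** *For every path $\rho$ and any two consecutive positions $k,k+1$ on it,*

$$
\frac{g_{k+1}(\rho)}{g_k(\rho)}=\frac{d_{k+1}}{c_k}.
\tag{3}
$$

*This ratio depends only on the edge between the two positions: it is the divergent at the head of the edge divided by the convergent at its tail.*

**Proof.** Going from $g_k$ to $g_{k+1}$ in (1) replaces $m_k\cdot(m_{k+1}/d_{k+1})$ by $(m_k/c_k)\cdot m_{k+1}$. All other factors stay the same. ∎

## 4 Proofs of the main properties

### 4.1 Proof of no-over-allocation (C1)

**Theorem 3.** *GMA satisfies C1 and C2.*

**Proof.** Locality is visible in (1). A pair with $M(p)=0$ has no crossings. For any other pair, $\mathcal G(\rho)\le g_y(\rho)$ and (2) give

$$
\operatorname{load}(p)=\sum_{(\rho,y)}\mathcal G(\rho)\;\le\;\sum_{(\rho,y)}g_y(\rho)\;\le\;M(p).
\tag{4}
$$

The edge leaving an interface $j$ therefore has load at most $\sum_i M_{i,j}=\mathit{CON}_j$, which is within its capacity. ∎

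This proof does not use the absence of U-turns.

### 4.2 Proof of optimality (Opt)

We place a given path in a graph where both inequalities in (4) are equalities.

**Lemma 4.** *Let $\pi$ be a path, and let $x$ minimize $g_x(\pi)$. There is a finite allocation graph containing a copy of $\pi$, with the same matrices and interfaces, whose $x$-th pair $p$ has GMA load exactly $M(p)$. Only finitely many paths of this graph use $p$, and each uses it once.*

**Proof.** Let $K$ be the largest divergent or convergent of any node on $\pi$. A *stub* is a node with two interfaces, a local one $\bot$ and a non-local one $*$, where $M_{\bot,*}=M_{*,\bot}=K$ and the other two entries are zero.

Take a separate copy $S^k$ of $N^k$ for each position $k$. For $k<\ell$, link interface $j^k$ of $S^k$ to interface $i^{k+1}$ of $S^{k+1}$. No interface is needed twice, because $\pi$ makes no U-turn. Attach a new stub to every remaining non-local interface, and give all edges capacity $K$. The result is an allocation graph, and it contains a copy of $\pi$. Let $p=(S^x,i^x,j^x)$.

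*The walk from $p$ always succeeds.* When the forward half enters $S^k$ through $i^k$, it is not stuck, because $d_k>0$, and it cannot turn back. So it stops at a local interface, or advances to $S^{k+1}$, or enters a stub and stops there. The backward half behaves in the same way in the other direction, because $c_k>0$. Both halves therefore stop, and the second inequality in (4) is an equality.

By Lemma 1, every crossing of $p$ is a possible outcome of the walk. Hence every path $\rho$ using $p$ runs through $S^a,S^{a+1},\dots,S^b$ for some $a\le x\le b$, with possibly one stub before and one stub after. There are finitely many such paths, and each uses $p$ once.

*Every such $\rho$ has a smallest term at $p$.* From $S^a$ to $S^b$, the path $\rho$ uses the same edges as the copy of $\pi$. By Lemma 2, its terms at these nodes are proportional to $g_a(\pi),\dots,g_b(\pi)$, so the term at $S^x$ is smallest among them. The ratio (3) is $\mathit{DIV}/K\le1$ on an edge leaving a stub, and $K/\mathit{CON}\ge1$ on an edge entering a stub. So the term at a stub is at least the term at its neighbor. Thus $\mathcal G(\rho)$ equals the term of $\rho$ at $p$, and the first inequality in (4) is an equality too. ∎

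> **Example.** Let $\pi=[(A,\bot,t),(B,u,v),(C,w,\bot)]$. Suppose that the only non-zero entries are $M_{\bot,t}=M_{s,t}=1$ at $A$, $M_{u,v}=1$ at $B$, and $M_{w,\bot}=1$, $M_{w,z}=2$ at $C$. The terms of $\pi$ are $\frac13,\frac16,\frac12$, so $x=2$ and $p=(B,u,v)$. We attach stubs with $K=3$ at $s$ and $z$.
>
> The walk from $p$ yields a path that begins at $A$ or at its stub, each with probability $\frac12$. The path ends at $C$ with probability $\frac13$, and at its stub with probability $\frac23$. GMA gives these four paths their probabilities $\frac16,\frac16,\frac13,\frac13$, which add up to $M(p)=1$.

**Theorem 5.** *On allocation graphs as defined in §2 (in particular, without U-turns), GMA satisfies Opt.*

**Proof.** Let $\mathcal B$ satisfy C1 and C2, and suppose that $\mathcal B(\pi)=\mathcal G(\pi)+\delta$ with $\delta>0$. Take the graph and the pair $p$ of Lemma 4. By locality, $\mathcal B$ also exceeds $\mathcal G$ by $\delta$ on the copy of $\pi$. By C1 for $\mathcal B$ and Lemma 4,

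$$
\sum_{\rho\text{ uses }p}\mathcal B(\rho)\;\le\;M(p)\;=\;\sum_{\rho\text{ uses }p}\mathcal G(\rho).
$$

The other paths using $p$ thus receive, in total, at least $\delta$ less from $\mathcal B$ than from GMA. In particular, one of them receives strictly less. ∎

## 5 The U-turn convention is necessary

The convention $M_{t,t}=0$ is not displayed as a hypothesis in [1], but it is built into that paper. The divergent is described there as a total towards the *other* interfaces. Moreover, the proof of Lemma 4 in [1, Appendix D] uses, in our notation, the identity

$$
\sum_{t\notin\{i,j\}}\frac{M_{t,j}}{\mathit{CON}_j}=1-\frac{M_{i,j}}{\mathit{CON}_j},
$$

which requires $M_{j,j}=0$.

**A counterexample with U-turns.** Link two nodes $A$ and $B$, each with one local interface $\bot$ and one non-local interface $*$. Let $M_{\bot,*}=1$ at $A$, let $M_{*,\bot}=M_{*,*}=1$ at $B$, and let all other entries be zero. GMA gives the path from $A$ to $B$ the allocation $\min\{\frac12,1\}=\frac12$.

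Wherever a path with these matrices and interfaces occurs, its two nodes form an entire connected component. It is also the only path in that component, since a U-turn at $B$ leads to a zero row at $A$. Raising the allocation of this input to $1$, and following GMA on all other inputs, therefore preserves C1 and C2. So Opt fails if U-turns are admitted.

**Edges that are not paired into links.** One could also read the model as allowing the incoming and outgoing edge of an interface to have different far ends. Theorems 3 and 5 then hold with arbitrary diagonal entries. Only the wiring in Lemma 4 changes.

First add the directed edges from $j^k$ to $i^{k+1}$. Equally many non-local interfaces now lack an outgoing edge as lack an incoming edge. Match the former with the latter arbitrarily, and connect each matched couple by two edges through a new stub. Each half of the walk again follows the nodes $S^k$ in order until it stops or enters a stub, where it also stops. The rest of the proof is unchanged.

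## 6 Related work

**GMA and its analysis.** The model, the algorithm, and Theorems 3 and 5 are due to Giuliari et al. [1], whose proof is the only earlier one we know of. We take from them the plan for optimality: unroll the path, attach leaves, and show that the minimizing position is preserved and its pair saturated. They also motivate the algorithm by proportional splitting, and the inverse of the ratio (3) occurs in their recursion for scaling factors.

Our contribution is a simpler argument. Lemma 1 replaces both their induction for C1 and their explicit summation for Opt. Lemma 2 replaces their four lemmas on shortening and extending paths. Their leaves are tuned to the interface they are attached to and to their side of the minimizing position, whereas our stubs are all identical.

Later work by Wyss et al. [5,6] develops bandwidth-reservation protocols, the first of which is based on GMA.

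**Random paths and flows.** Following edges with probability proportional to their flow is a standard way of turning a flow into a distribution on paths. See Kelner and Maymounkov [2, §5], Lovász [3, §4.3.3], and the book of Lyons and Peres [4]. The walk in §3.1 applies this device in both directions from a given pair. Allocation matrices need not agree across an edge, so they need not form a flow. Lemma 2 measures this disagreement.

## 7 Discussion and Conclusion

Every pair of an allocation graph can be seen as dividing its own resource among the paths that cross it, according to the law of a two-sided random walk. GMA gives each path the smallest share offered along its route, so no pair is overdrawn. In the absence of U-turns, every path can be copied into a graph where the pair that made its smallest offer has all of its offers accepted in full. A local algorithm that gives that path more must then give another path less.

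**Future work.** Theorem 5 concerns Pareto optimality only. It does not address the questions raised in [1] about fairness or about maximizing a global objective, for which the probabilistic reading of (1) may be useful.

## Appendix A: The supplementary properties

For completeness, we verify the four remaining properties of GMA established in [1]. The arguments are essentially those of its Appendices E and F.

**Usability (S1).** *Every path receives a positive allocation.* All factors in (1) are positive. ∎

**Efficiency (S2).** *GMA needs a number of arithmetic operations linear in its input size.* Each $d_k$ and $c_k$ is the sum of one row or column. Given these sums, compute $g_1$ from (1) and the other terms successively from (3). This takes $O(\ell)$ operations. ∎

**Monotonicity (S3).** *On a path without repeated nodes, raising one of its pair allocations does not lower its allocation.* Adding $\delta>0$ to $m_n$ adds $\delta$ to $c_n$ and $d_n$, and changes no other quantity in (1). Each term has exactly one affected factor, which is $m_n$, $m_n/c_n$, or $m_n/d_n$. None of these decreases, because $m_n\le\min\{c_n,d_n\}$. ∎

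**Extensibility (S4).** *Evaluated on longer and longer prefixes of a path, formula (1) does not increase.* Appending the $k$-th pair multiplies each existing term by $m_k/d_k\le1$ and adds one more term to the minimum. ∎
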